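# MDI importances lie in the core, and shallow forests can make them Shapley values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Decrease of Impurity (MDI) importances of totally randomized trees on categorical inputs are Shapley values. Such trees can be extremely deep, and the greedy trees used in practice lose the property. We determine what remains of it and how much depth is needed to recover it. First, for any split rule and for dependent inputs, the entropy MDI of a fully developed forest lies in the core of an explicit convex game that has the usual Shapley value. Second, suppose that the inputs are independent and that the Bayes model is a tree of depth $d$. Under mild conditions, there is a forest with the same predictions, of mean depth polynomial in $d$, whose global MDI importances are *exactly* the Shapley values. For uniform binary inputs and the variance or Gini impurity, mean depth $4d^3$ always suffices and $d^2/40$ can be necessary, whereas totally randomized trees can need depth $2^{d-2}$. Third, local MDI behaves differently: it can require depth $2^{\Omega(d)}$ even to approximate the local Shapley values at one instance.

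## 1 Motivation

MDI is a standard way to read a random forest (Breiman, 2001), since it is available as soon as the trees are grown. It is defined by an algorithm, however, and it is not obvious which property of the data it reports.

Sutera et al. (2021), building on Louppe et al. (2013), gave an answer for totally randomized trees on categorical inputs: both global and local MDI are Shapley values. They also showed that symmetry and strong monotonicity fail once several variables compete for each split, and they described the choice between the two regimes as a trade-off. Totally randomized trees satisfy the axioms but spend most of their tests on variables that do not matter in the current node. Guided trees are economical, but their scores have no known game-theoretic meaning beyond efficiency and the null player property.

This leaves two questions. What do the importances of an arbitrary forest measure? Must a forest be very deep for its importances to be Shapley values?

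We make three contributions. We show that the importances of any fully developed forest form a core allocation of a convex game, and that this description is exact for independent inputs (Section 3.1). Our main result then shows that, for independent inputs, exact global Shapley values cost only a polynomial increase in depth, whatever the number of inputs (Sections 3.2 to 3.4). Finally, we show that the cost is exponential for local importances (Section 4). Section 5 discusses earlier work and Section 6 works through an example. Proofs are in Appendix A.

## 2 Background

The inputs are $X=(X_j)_{j\in V}$, with $V=\{1,\dots,p\}$. The output $Y$ is either real and square integrable, or a class label from a finite set, encoded as a one-hot vector. The Bayes model is $f(X)=E[Y\mid X]$. For $a\in\mathbb R^V$ we write $a(S)=\sum_{j\in S}a_j$.

**Games, core and Shapley value.** A game is a function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$. An order $\pi$ of $V$ defines a *marginal vector* $\mu^\pi_j=v(S\cup\{j\})-v(S)$, where $S$ is the set of predecessors of $j$. The *Shapley value* is the average of the $p!$ marginal vectors. The *core* is
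$$\mathrm{core}(v)=\{a:\ a(V)=v(V),\ a(S)\ge v(S)\text{ for all }S\}.$$
The game is *convex* if $v(S\cup\{j\})-v(S)$ is nondecreasing in $S\subseteq V\setminus\{j\}$. The core of a convex game is the convex hull of its marginal vectors (Shapley, 1971).

**Impurity and gain.** We consider the variance and the Gini index, which we call *quadratic* impurities, and the Shannon entropy in nats. Let $B(a,b)$ be $|a-b|^2$ in the quadratic case and $\mathrm{KL}(a\|b)$ for the entropy. The mean decrease of impurity obtained by learning $M$ when $G$ is known is the *gain*
$$\Delta(M\mid G)=E\,B\big(E[Y\mid G,M],\,E[Y\mid G]\big).$$
For the entropy it equals $I(Y;M\mid G)$. Gains obey the chain rule. Moreover,
$$\Delta(M\mid G)\le \Delta(M\mid G,Z)\quad\text{if $M$ and $Z$ are independent given $G$.}\tag{1}$$
Indeed, the two arguments of $B$ on the left are then the conditional expectations, given $(G,M)$, of those on the right, and $B$ is jointly convex.

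From now on $v(S)=\Delta(X_S)$, and $\phi$ is the Shapley value of $v$. Thus $v(S)=I(Y;X_S)$ for the entropy and $v(S)=\mathrm{Var}\,E[Y\mid X_S]$ for the variance. By (1), $v$ is convex when the inputs are independent.

**Decision trees and forests.** Trees are finite. An interior node $t$ carries a test $M_t$ on a single input $X_{\nu(t)}$ and has at least two children. We identify a node with its cell, a product set of probability $P(t)>0$. A subscript $t$ denotes conditioning on $X\in t$.

A *forest* is a probability distribution over trees, which covers finite ensembles and their infinite limits. Its *mean depth* is the expected number of tests applied to $X$ by a random tree.

**Mean decrease impurity importance.** The global importance of $X_j$ in a tree is
$$\mathrm{Imp}_j=\sum_{t:\ \nu(t)=j}P(t)\,\Delta_t(M_t),$$
and it is averaged over trees in a forest. Unless stated otherwise, importances are evaluated under the data distribution, however the trees were obtained.

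The *residual* is $\rho=v(V)-\mathrm{Imp}(V)\ge0$. A tree or forest is *fully developed* if $\rho=0$, that is, if $f$ is almost surely constant on each leaf.

## 3 Global MDI importances

### 3.1 Arbitrary forests give core allocations

For the entropy, define the game
$$u(S)=I(Y;X_S)-I(X_S;X_{V\setminus S}).$$
It is the relevance of a coalition minus its redundancy with the other inputs. For independent inputs, $u=v$.

**Theorem 1 (MDI are core allocations).**

*(a) If the inputs are independent, then for each of the three impurities, every forest and every $S\subseteq V$,*
$$v(S)-\rho\ \le\ \mathrm{Imp}(S)\ \le\ v(V)-v(V\setminus S).$$

*(b) Use the entropy, and let the inputs have any joint distribution with $I(X_S;X_{V\setminus S})<\infty$ for all $S$. Then $u$ is convex, its Shapley value is $\phi$, and every forest satisfies the inequalities in (a) with $u$ in place of $v$.*

*(c) Let the inputs take finitely many values. If they are independent, the importance vectors of fully developed forests are exactly the points of $\mathrm{core}(v)$. If they are independent given $Y$ and the entropy is used, these vectors are exactly the points of $\mathrm{core}(u)$.*

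No assumption is made on how splits are chosen. The theorem covers Random Forests and Extra-Trees (Geurts et al., 2006) with any number of candidate variables, and inputs that are split many times. The entropy importances of any fully developed forest are thus a weighted average of the marginal vectors of $u$, with weights that may depend on the data distribution. Uniform weights give the result of Sutera et al. (2021).

For independent inputs and the variance, part (a) places each importance of a fully developed forest between the unnormalized first-order and total Sobol' indices. Masking can therefore only redistribute interactions. The upper bound also holds for pruned trees.

A standard uniform bound transfers part (a) to the scores computed on a learning sample.

**Proposition 1.** *Let the inputs be real, let $Y\in[0,1]$, and use the variance. Let $\widehat{\mathrm{Imp}}$ be computed on $N\ge2$ independent observations. With probability at least $1-1/N$, every forest of threshold trees with at most $L$ leaves each satisfies $\|\widehat{\mathrm{Imp}}-\mathrm{Imp}\|_1\le C\sqrt{Lp\log N/N}$, where $C$ is an absolute constant.*

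### 3.2 Lazy trees

The obvious way to obtain $\mu^\pi$ is to read all the inputs in the order $\pi$. We now construct a shallow substitute. Sections 3.2 and 3.3 use the following assumption.

**Assumption A.** The inputs are independent. Each one is either categorical, with every value of probability at least $\alpha$, or real with a continuous distribution function and split by thresholds. If some input is real, we take $\alpha\le1/3$.

Fix a tree $T_0$ of depth at most $d$, with $|T_0|\ge1$ interior nodes. To *read* $X_k$ means to run a fixed tree on $X_k$ alone with three properties:

- its leaves determine the outcomes of all tests of $T_0$ on $X_k$;
- each child has conditional probability at least $\alpha$;
- its mean depth is at most $r$.

If all inputs are categorical, one exhaustive split per input gives $r=1$. Otherwise we can take $r=4+2\log_2|T_0|$ (Lemma 1), which is at most $2d+4$ when $T_0$ is binary.

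Let $J(x)$ be the set of inputs that $T_0$ tests on the path of $x$. For a cell $t$, put
$$\delta_k(t)=P\big(k\in J(X)\mid X\in t\big).$$

**Definition 1 (Lazy tree).** Fix $\tau\in(0,1]$ and an order of the inputs, relabelled $1,\dots,p$. Input $k$ is *flagged* at a node if $\delta_k\ge\tau$ at that node or at one of its ancestors. Each branch is grown in $p$ turns. Turn $m$ proceeds as follows.

1. If input $m$ is not flagged, it is *postponed* and the turn ends.
2. Otherwise $X_m$ is read, one test at a time. Each of these *on-time* tests is followed by a *clean-up*: as long as some postponed input is flagged and unread, the first such input is read completely, without interruption.

Tests made in clean-ups are called *late*.

The intention is to read a postponed input while it is still unlikely to matter, so that it gains little. The difficulty is that a clean-up can cascade and raise $\delta_j$ far above $\tau$ before $X_j$ is read. Lemma 3 shows that cascades cost at most a factor $2d$, separately for each input and whatever the leaf values of $T_0$.

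### 3.3 Shallow forests give Shapley values

Set $\kappa=1$ for quadratic impurities. For the entropy, let $\kappa>0$ be a lower bound on all class probabilities $P(Y=y\mid X)$. Define
$$D=\frac{2\,r\,d^3}{\alpha\kappa}.$$

**Theorem 2 (Exact Shapley values at polynomial depth).** *Under Assumption A, let $T_0$ be fully developed. There is a weighted forest of at most $p$ lazy trees such that*
$$\mathrm{Imp}_j=\phi_j\qquad\text{for all }j\in V.$$
*Each of these trees refines the partition of $T_0$ and has mean depth at most $D$.*

The forest makes the same predictions as $T_0$. The bound does not involve $p$ or the number of relevant inputs, which can be exponential in $d$. With a quadratic impurity, $D=4d^3$ for uniform binary inputs and $D=O(d^4)$ for continuous inputs.

The proof shows that the lazy tree of an order gives each initial segment of that order *at most* its Shapley share. The lazy importance vectors therefore surround $\phi$, and some mixture of them equals it.

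The same trees approximate every other allocation allowed by Theorem 1.

**Theorem 3 (The whole core at polynomial depth).** *Under the assumptions of Theorem 2, let $a\in\mathrm{core}(v)$ and $\varepsilon\in(0,1]$. There is a forest of lazy trees, each refining $T_0$ and of mean depth at most $D/\varepsilon$, such that $\|\mathrm{Imp}-a\|_1\le2\varepsilon\,v(V)$. For $a=\phi$, it suffices to draw the order uniformly at random.*

If an error is tolerated, either the full development of $T_0$ or the bound $\kappa$ can be dropped.

**Corollary 1.** *Suppose that Assumption A holds.*

*(a) Use a quadratic impurity, and let $T_0$ have residual $\rho$. Some forest of trees refining $T_0$, of mean depth at most $D$, satisfies $\|\mathrm{Imp}-\phi\|_1\le4\sqrt{\rho\,v(V)}$.*

*(b) Use the entropy with $c$ classes and arbitrary class probabilities, and let $T_0$ be fully developed. For each $\theta\in(0,1)$, some forest of trees refining $T_0$, of mean depth at most $2rcd^3/(\alpha\theta)$, satisfies $\|\mathrm{Imp}-\phi\|_1\le2(h(\theta)+\theta\ln c)$, where $h$ is the binary entropy.*

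### 3.4 Some additional depth is necessary

Our lower bounds use the *multiplexer* problem $\mathrm{mux}(m,\ell)$. Its inputs are independent fair bits: an address $A\in\{0,1\}^m$, and data bits $Z_{a,1},\dots,Z_{a,\ell}$ for every $a\in\{0,1\}^m$. The output is binary, with
$$P(Y=1\mid X)=\frac18+\frac1{4\ell}\sum_{k=1}^{\ell}Z_{A,k}.$$
Reading the address and then its block gives a fully developed tree of depth $m+\ell$.

**Theorem 4 (Quadratic lower bound).** *Let $d$ be even and use any of the three impurities. On $\mathrm{mux}(d/2,d/2)$, every forest with $\mathrm{Imp}=\phi$ has mean depth at least $d^2/40$ and contains a tree with at least $2^{d^2/40}$ leaves.*

A tree grown from $N$ observations has at most $N$ leaves. The sample needed to grow a Shapley-valued forest can therefore be superpolynomial in the size $2^d$ of the Bayes tree.

Independence cannot be removed from Theorem 2. Example 1 in Appendix B has dependent inputs and $d=1$, and it requires a mean depth linear in $p$.

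## 4 Local MDI importances

Let $i(t)$ be the impurity of the cell $t$. Sutera et al. (2021) define the local importance $\mathrm{Imp}_j(x)$ as the forest average of
$$\sum_{t\ni x:\ \nu(t)=j}\big(i(t)-i(t_x)\big),$$
where $t_x$ is the child of $t$ that contains $x$. They show that totally randomized trees on categorical inputs yield the Shapley value $\phi(x)$ of the game $S\mapsto i(\text{root})-i(\{X_S=x_S\})$. Averaging $\mathrm{Imp}_j(X)$ and $\phi_j(X)$ over $X$ returns the global quantities.

In the local case, no choice of splits avoids exponential depth.

**Theorem 5 (Local Shapley values require exponential depth).** *Consider $\mathrm{mux}(m,1)$ with any of the three impurities, any forest and any instance $x$. If the mean length of the path of $x$ is at most $2^{m/4}/32$, then*
$$\sum_{j\in V}|\mathrm{Imp}_j(x)-\phi_j(x)|\ \ge\ \frac1{256}.$$

This problem has $p=m+2^m$ inputs and $d=m+1$. Global importances can thus be exact at depth polylogarithmic in $p$, while local importances need depth of order at least $p^{1/4}$ to reach a small constant error. The same proof applies when the impurity is replaced by the predicted probability. It then separates Saabas' path attributions from SHAP values.

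## 5 Discussion and related works

The closest earlier results to Theorem 1 are those of Sutera et al. (2021) and Scornet (2023). Scornet computes the total MDI of a group of inputs that is independent of the others and does not interact with them. In that situation the two bounds of Theorem 1(a) meet as $\rho\to0$. He also shows that equally accurate trees can disagree under interactions or dependence, and Filom et al. (2023) make a similar observation for some variants of TreeSHAP. Theorems 1 and 3 give the full extent of this disagreement for MDI with independent inputs. Soonaye et al. (2026) obtain finer, depth-dependent information for population forests in linear models. The bias that deep trees acquire by fitting noise (Li et al., 2019; Li and Melikechi, 2026) is a separate effect, which Proposition 1 does not cover when $L$ is of order $N$.

The convexity of $v$ for independent inputs is known; see Owen (2014) for the variance, and Galicza and Pete (2020) for the variance and the entropy. Our proof of Theorem 1(b) treats a tree as a conversation between the holders of $X_S$ and $X_{V\setminus S}$. Its telescoping step is the one used to compare internal and external information cost (Barak et al., 2010).

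The quantities $\delta_k$ are the query probabilities, or revealments, of O'Donnell et al. (2005) and Schramm and Steif (2010). Reading the inputs whose conditional query probability is large, at an expected cost of $d/\tau$, is the heavy-query idea of Impagliazzo and Rudich (1989) and Barak and Mahmoody-Ghidary (2009). To our knowledge, its use to follow a prescribed order, the per-input bound of Lemma 3, and the resulting exact representation of $\phi$ are new.

TreeSHAP (Lundberg et al., 2020) and SAGE (Covert et al., 2020) obtain Shapley values by a separate computation on a fitted model. Theorem 2 is not proposed as a faster algorithm. It concerns the scores that a forest itself can carry, and its construction uses $T_0$ and the data distribution.

## 6 Illustrations

On $\mathrm{mux}(m,1)$ with the variance, everything is explicit. Let $T_k$ read $m-k$ address bits, then the $2^k$ data bits that can still be addressed, and then the remaining address bits. For $k<m$, this is the lazy tree with $\tau=2^{-k}$ for an order that puts the data bits first. Its depth is $m+2^k$.

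By the computations of Appendix A.6, the data bits receive a fraction $2^{-k}$ of $v(V)$ in $T_k$, while their Shapley fraction is $(2-2^{-m})/(m+1)$. We can therefore obtain $\phi$ by ordering the address bits at random and mixing two consecutive values of $k$. For $m=15$, so that $p=32783$, the results are as follows.

| Forest | Mean depth | Fraction given to the address |
|---|---|---|
| $T_0$ | $16$ | $0$ |
| $T_3$ and $T_4$, with weights $1-2^{-15}$ and $2^{-15}$ | less than $23.001$ | $7/8+2^{-19}$ |
| Totally randomized trees | at least $16392$ | $7/8+2^{-19}$ |

The last depth bound holds because a fully developed tree must reach the addressed bit, whose mean rank in a random order is $(p+1)/2$. In general this exceeds $2^{d-2}$. All three forests make identical predictions, and the last two have identical global importances.

## 7 Conclusion

Guided splitting preserves a precise game-theoretic structure, since MDI importances remain core allocations. With independent inputs, shallow forests come arbitrarily close to every point of the core and attain the Shapley value exactly. The cost in depth of the Shapley axioms is polynomial for global importances and can be exponential for local ones.

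Three questions remain open. For binary inputs, we have located the optimal exponent only between 2 and 3. We do not know whether exactness for the entropy requires the bound $\kappa$ when the number of classes is fixed. It would also be useful to have a practical rule that grows lazy trees directly from a sample.

## A Proofs

### A.1 Proof of Theorem 1

It suffices to prove the inequalities for one tree. The lower bounds follow from the upper bounds for $V\setminus S$, because $\mathrm{Imp}(V)=v(V)-\rho$ and $u(V)=v(V)$.

Put $Z=X_{V\setminus S}$. The chain rule along the tree gives
$$\sum_tP(t)\,\Delta_t(M_t\mid Z)=\Delta(\text{leaf of }X\mid Z)\le v(V)-v(V\setminus S).\tag{2}$$

**(a)** Cells are product sets, so the inputs remain independent in each cell. If $\nu(t)\in S$, then (1) gives $\Delta_t(M_t)\le\Delta_t(M_t\mid Z)$. Sum over these nodes and use (2), all of whose terms are nonnegative.

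**(b)** At every node,
$$I_t(Y;M_t)\le I_t(Y,Z;M_t)=I_t(Z;M_t)+I_t(Y;M_t\mid Z).\tag{3}$$
Let $R(t)=P(t)\,I_t(X_S;Z)$. By the chain rule, $R(t)$ minus the sum of $R$ over the children of $t$ equals $P(t)I_t(Z;M_t)$ if $\nu(t)\in S$, and equals $P(t)I_t(X_S;M_t)\ge0$ otherwise. Telescoping yields
$$\sum_{t:\ \nu(t)\in S}P(t)\,I_t(Z;M_t)\le I(X_S;Z).$$
Together with (2) and (3), this gives
$$\mathrm{Imp}(S)\le I(X_S;Z)+v(V)-v(V\setminus S)=u(V)-u(V\setminus S).$$

For $j\notin S$ and $S'=V\setminus(S\cup\{j\})$, the chain rule gives
$$
\begin{aligned}
u(S\cup\{j\})-u(S)&=I(X_j;Y\mid X_S)-I(X_j;X_{S'}\mid X_S)+I(X_j;X_S\mid X_{S'})\\
&=I(X_j;Y,X_S)-I(X_j;X_{S'}).
\end{aligned}
$$
This is nondecreasing in $S$, so $u$ is convex.

The game $v-u$ takes the same value on $S$ and on $V\setminus S$. Its marginal vectors for an order and for the reverse order are therefore opposite, and its Shapley value is zero.

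**(c)** The tree that reads all inputs in the order $\pi$ is fully developed and has importance vector $\mu^\pi$. For independent inputs, the convex hull of these vectors is $\mathrm{core}(v)$.

Expanding $I(X_S;Y,Z)$ in two ways gives $u(S)=I(Y;X_S\mid Z)-I(X_S;Z\mid Y)$. Under independence given $Y$, this is $v(V)-v(V\setminus S)$. The marginal vectors of $u$ are then those of $v$ for the reversed orders, so their convex hull $\mathrm{core}(u)$ is attained. The opposite inclusions are (a) and (b). ∎

### A.2 Proof of Proposition 1

We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\mathcal S$, with probability at least $1-\eta$, every set $E$ in the class satisfies
$$P(E)-\hat P(E)\le2\sqrt{P(E)\,\big(\log\mathcal S(2N)+\log(4/\eta)\big)/N}.$$
The same holds with $P$ and $\hat P$ exchanged. For boxes in $\mathbb R^{p+1}$ we have $\mathcal S(2N)\le(2N+1)^{2p+2}$. Hence, with probability at least $1-1/N$, all boxes satisfy $|\hat P(E)^{1/2}-P(E)^{1/2}|\le\gamma$, where $\gamma=O(\sqrt{p\log N/N})$.

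Consider a test whose children have masses $p_1,p_2$ and output means $y_1,y_2$. It contributes $g=w(y_1-y_2)^2$, where $w=p_1p_2/(p_1+p_2)\le\min(p_1,p_2)$. Its empirical contribution $\hat g$ is zero if a child is empty.

If $\min(p_1,p_2)\le4\gamma^2$, then $\sqrt g$ and $\sqrt{\hat g}$ are both at most $3\gamma$.

Otherwise $\hat p_k\ge p_k/4$ for $k=1,2$, and each box of the form $\{X\in\text{child }k,\ Y>s\}$ has deviation at most $\frac52\gamma\sqrt{p_k}$. Integrating over $s\in[0,1]$, and using the same bound for the child itself, gives $|\hat y_k-y_k|\le20\gamma/\sqrt{p_k}$. Also, $\sqrt w$ is 1-Lipschitz in each $\sqrt{p_k}$.

In both cases $|\sqrt{\hat g}-\sqrt g|\le42\gamma$. A tree has fewer than $L$ tests, and both $\sum g$ and $\sum\hat g$ are at most $1/4$. By Cauchy–Schwarz, $\sum|\hat g-g|\le42\gamma\sqrt L$. Averaging over trees concludes the proof. ∎

### A.3 Three lemmas on lazy trees

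**Lemma 1.** *A real input with a continuous distribution function can be read with $\alpha=1/3$ and $r=4+2\log_2|T_0|$.*

*Proof.* After a quantile transform, the input is uniform on $[0,1]$. Stop if the current interval has no threshold of $T_0$ in its interior. Otherwise, split at a threshold in the closed middle third if there is one, and at the midpoint if there is none. Each child has conditional probability in $[1/3,2/3]$.

The tree is finite. Indeed, every interval eventually contains at most one threshold, and its relative distance to the nearer end then doubles until it falls in the middle third.

More than $n$ tests are needed with probability at most $\min\{1,|T_0|(2/3)^n\}$. The sum over $n\ge0$ is at most $\lceil\log_{3/2}|T_0|\rceil+3\le r$. ∎

For the rest of A.3 and in A.4, $T_0$ is fully developed. We replace each input by the finite-valued result of reading it. This changes neither $f$ nor, by independence, the game $v$.

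Call a *round* an on-time test together with its clean-up. Inputs are postponed only between rounds, and only when they are not flagged. Consequently:

> (∗) At the start of each round and at the end of each turn, no postponed unread input is flagged.

At the end of a turn, every input is either completely read or untouched.

**Lemma 2.** *A lazy tree refines $T_0$ and has mean depth at most $rd/\tau$.*

*Proof.* At a leaf of the lazy tree, follow $T_0$ using the values that have been read. If we met a test on an unread input $k$, we would have $\delta_k=1$, contradicting (∗). So the leaf of $T_0$ is determined.

Along the path of $X$, $\delta_k$ is a nonnegative martingale. By the maximal inequality, $k$ is flagged with probability at most $P(k\in J(X))/\tau$. Only flagged inputs are read. When the reading of $X_k$ begins, $X_k$ still has its original distribution, so the reading takes at most $r$ tests on average. Finally, $\sum_kP(k\in J(X))\le d$. ∎

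Let $t_0$ be the root or a node at which a turn ends. Conditionally on $X\in t_0$, let $\mathrm{Late}_j(t_0)$ be the expected total gain of the subsequent late tests on $X_j$. For an input $j$ that is unread at $t_0$, let
$$\mathrm{Inf}_j(t_0)=E_{t_0}\big|f(X)-E[f(X)\mid X_{-j}]\big|^2,$$
where $X_{-j}$ denotes all the other inputs.

**Lemma 3 (Late tests gain little).** *For a quadratic impurity and an input $j$ unread at $t_0$,*
$$\mathrm{Late}_j(t_0)\le\frac{2d\tau}{\alpha}\,\mathrm{Inf}_j(t_0).$$

*Proof.* Throughout, $P$ and $E$ are conditional on $X\in t_0$. Let $t_n$ be the node reached after $n$ further tests. Let $\sigma$ be the time at which a clean-up starts to read $X_j$, with $\sigma=\infty$ if this never happens.

*Step 1: reduction to a bound on $\delta_j(t_\sigma)$.* Let $a,b$ be independent copies of $X_j$, and put
$$g_{ab}(x)=f(x_{-j},a)-f(x_{-j},b).$$
Then $\mathrm{Inf}_j(t_0)=\frac12E_{a,b}E|g_{ab}(X)|^2$. The event $\{j\in J(x)\}$ does not depend on $x_j$, and $g_{ab}$ vanishes outside it.

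An uninterrupted reading of $X_j$ that starts at a node $t$ has total gain
$$\Delta_t(X_j)=\tfrac12E_{a,b}\big|E_t\,g_{ab}\big|^2\le\tfrac12\,\delta_j(t)\,E_{a,b}E_t|g_{ab}|^2,$$
by Cauchy–Schwarz. Therefore
$$\mathrm{Late}_j(t_0)\le\tfrac12E_{a,b}E\Big[|g_{ab}(X)|^2\,\delta_j(t_\sigma)\mathbf 1_{\sigma<\infty}\Big].\tag{4}$$

Fix $a$ and $b$. Run $T_0$ on $(x_{-j},a)$ and then on $(x_{-j},b)$, recording the value of every tested input other than $j$. The possible records partition the input space into events $\{X_\Gamma=z\}$, on each of which $g_{ab}$ is constant. If this constant is nonzero, both paths test $j$, so $|\Gamma|\le2d-2$.

Fix such an event, of positive probability and with $g_{ab}\neq0$. Put $Q=P(\cdot\mid X_\Gamma=z)$ and $G=\Gamma\cup\{j\}$. By (4), it suffices to prove
$$E_Q\big[\delta_j(t_\sigma)\mathbf 1_{\sigma<\infty}\big]\le|G|\,\tau/\alpha.\tag{5}$$
The functions $\delta_k$ are still defined with $P$. Only the distribution of the path changes.

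*Step 2: decomposition by the first input met.* For $k\in O\subseteq G$, define
$$\zeta_{k,O}(t)=P\big(\text{the first input of $O$ tested by $T_0$ on the path of $X$ is $k$}\ \big|\ X\in t\big).$$
This event does not depend on $X_O$. Moreover $\zeta_{k,O}\le\delta_k$, and $\delta_j\le\sum_{k\in O}\zeta_{k,O}$ whenever $j\in O$.

Call the *pending set* of a round the set of inputs of $G$ that are postponed and unread when the round starts. If $\sigma<\infty$, let $O^*$ be the pending set of the round in which $X_j$ is read. It contains $j$.

Put $W_k=\zeta_{k,O^*}(t_\sigma)$ if $\sigma<\infty$ and $k\in O^*$, and $W_k=0$ otherwise. Then
$$\delta_j(t_\sigma)\mathbf 1_{\sigma<\infty}\le\sum_{k\in G}W_k.$$
It remains to show that $E_QW_k\le\tau/\alpha$ for each $k\in G$.

*Step 3: a martingale under $Q$.* Let $\sigma_k\ge1$ be the index of the test that causes $k$ to become flagged after it has been postponed, with $\sigma_k=\infty$ if there is no such test. Let
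$$F=\{\sigma_k<\infty,\ \sigma_k\le\sigma\}.$$
Whether $F$ occurs is known at time $\sigma_k$.

Suppose that $F$ fails and $W_k\ne0$. Then $k\in O^*$, so by (∗) it is not flagged at the start of that round. Since $\sigma_k>\sigma$, it is still not flagged at $t_\sigma$. Hence $W_k\le\delta_k(t_\sigma)<\tau$.

Now suppose that $F$ holds, and condition on $t_{\sigma_k}$. Every child has conditional $P$-probability at least $\alpha$, so
$$\delta_k(t_{\sigma_k})\le\delta_k(t_{\sigma_k-1})/\alpha<\tau/\alpha.$$
Let $O$ be the pending set of the round containing test $\sigma_k$. Then $k\in O$, and $X_k$ is read before this round ends. Thus $W_k$ can be nonzero only if $X_j$ is read in this same round, in which case $O^*=O$. If $\sigma'$ is the minimum of $\sigma$ and the time at which the round ends, it follows that
$$W_k\le\zeta_{k,O}(t_{\sigma'}).$$

Every test after time $\sigma_k$ and up to time $\sigma'$ belongs to the clean-up. Its input was postponed and unread at the start of the round, so it lies either in $O$ or outside $G$.

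- A test on an input of $O$ leaves $\zeta_{k,O}$ unchanged. This is because the inputs are independent in each cell and the defining event does not depend on $X_O$.
- A test on an input outside $G$ has the same conditional distribution under $Q$ as under $P$. It therefore preserves the conditional mean of $\zeta_{k,O}$.

Hence $\zeta_{k,O}(t_n)$ is a $Q$-martingale between $\sigma_k$ and $\sigma'$. Optional stopping gives, on $F$,
$$E_Q[W_k\mid t_{\sigma_k}]\le\zeta_{k,O}(t_{\sigma_k})\le\delta_k(t_{\sigma_k})\le\tau/\alpha.$$
Combining the two cases yields $E_QW_k\le\tau/\alpha$, and (5) follows. ∎

### A.4 Proofs of Theorems 2 and 3

Take $\tau=\varepsilon\alpha\kappa/(2d^2)$. By Lemma 2, every lazy tree is fully developed and has mean depth at most $D/\varepsilon$.

Let $\phi(t_0)$ be the Shapley value for the data distribution conditioned on $X\in t_0$. We first show that, for each of the three impurities,
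$$\mathrm{Late}_j(t_0)\le\varepsilon\,\phi_j(t_0).\tag{6}$$
If $X_j$ has already been read, both sides vanish.

Otherwise, let $f=\sum_Uf_U$ be the orthogonal Hoeffding decomposition of $f$ under the product distribution on $t_0$. Since $f$ is a sum over the leaves of $T_0$ of functions of at most $d$ inputs, $f_U=0$ for $|U|>d$. The quadratic game is $S\mapsto\sum_{\emptyset\ne U\subseteq S}\|f_U\|^2$. Its Shapley value (Owen, 2014) therefore satisfies
$$\phi_j(t_0)=\sum_{U\ni j}\frac{\|f_U\|^2}{|U|}\ge\frac1d\sum_{U\ni j}\|f_U\|^2=\frac{\mathrm{Inf}_j(t_0)}d.$$
By Lemma 3, the quadratic late gain is at most $\varepsilon\kappa$ times the quadratic Shapley value. This proves (6) for quadratic impurities.

For probability vectors with entries at least $\kappa$, Pinsker's inequality and the $\chi^2$ bound give
$$|a-b|^2\le\tfrac12\|a-b\|_1^2\le\mathrm{KL}(a\|b)\le|a-b|^2/\kappa.$$
Passing from the Gini index to the entropy thus multiplies late gains by at most $1/\kappa$ and does not decrease Shapley values. This proves (6) for the entropy.

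**Proof of Theorem 2.** Take $\varepsilon=1$. Fix an order, relabelled $1,\dots,p$, and let $a$ be the importance vector of its lazy tree. Write $S_m=\{1,\dots,m\}$. We claim that
$$a(S_m)\le\phi(S_m)\qquad\text{for every }m.\tag{7}$$

Let $C$ be the node at which turn $m$ ends. It is a function of $X_{S_m}$. The tests leading to $C$ have total gain $\Delta(C)$, and all subsequent tests on inputs of $S_m$ are late. By (6), efficiency of $\phi(C)$ and the chain rule,
$$a(S_m)\le\Delta(C)+\sum_{j\le m}E\,\phi_j(C)=v(V)-\sum_{j>m}E\,\phi_j(C).$$

For $j>m$ and $S\not\ni j$, the input $X_j$ is independent of $(X_S,C)$. By (1),
$$\Delta(X_j\mid X_S,C)\ge\Delta(X_j\mid X_S).$$
Averaging with the Shapley weights gives $E\,\phi_j(C)\ge\phi_j$, and (7) follows.

Suppose now that $\phi$ lies outside the convex hull of the $p!$ lazy importance vectors. Then some $w\in\mathbb R^p$ satisfies $\langle w,a-\phi\rangle<0$ for all of these vectors $a$. Choose an order in which $w_1\le\dots\le w_p$, and let $a$ be its vector. Since $a(V)=\phi(V)$, summation by parts and (7) give
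$$\langle w,a-\phi\rangle=\sum_{m=1}^{p-1}(w_{m+1}-w_m)\big(\phi(S_m)-a(S_m)\big)\ge0,$$
which is a contradiction.

All the vectors lie in an affine space of dimension $p-1$. By Carathéodory's theorem, $p$ of them suffice. ∎

**Proof of Theorem 3.** Fix an order $\pi$. In its lazy tree, write $\mathrm{Imp}_j=\mathrm{On}_j+\mathrm{Late}_j$ for the gains of the on-time and late tests.

The tree cut at the end of turn $j$ uses only $X_1,\dots,X_j$. Theorem 1(a), applied to these inputs, gives $\mathrm{On}_j\le\mu^\pi_j$. Both $\mathrm{Imp}$ and $\mu^\pi$ sum to $v(V)$. Using (6) at the root, we obtain
$$\|\mathrm{Imp}-\mu^\pi\|_1\le\sum_j(\mu_j^\pi-\mathrm{On}_j)+\sum_j\mathrm{Late}_j=2\sum_j\mathrm{Late}_j\le2\varepsilon\,v(V).$$
Every point of the core is a mixture of marginal vectors, and $\phi$ is their uniform mixture. Mixing the lazy trees with the same weights proves the theorem. ∎

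### A.5 Proof of Corollary 1

**(a)** Let $g=E[f\mid\text{leaf of }T_0]$, and take the forest given by Theorem 2 for the Bayes model $g$. Center $f$ and $g$. Then $\|f-g\|^2=\rho$ and $\|f+g\|\le2\sqrt{v(V)}$ in $L^2$.

For a fixed tree, $\mathrm{Imp}_j=\|\Pi_jf\|^2$, where
$$\Pi_jf=\sum_{t:\ \nu(t)=j}\mathbf 1_t\,\big(E_t[f\mid M_t]-E_tf\big).$$
The $\Pi_j$ are mutually orthogonal projections. A marginal vector has the same form, with $\Pi_j$ the difference of two successive conditional expectations. For any such family, Cauchy–Schwarz gives
$$\sum_j\big|\|\Pi_jf\|^2-\|\Pi_jg\|^2\big|\le\|f-g\|\,\|f+g\|\le2\sqrt{\rho\,v(V)}.$$
Replacing $g$ by $f$ thus moves each of $\mathrm{Imp}$ and $\phi$ by at most this amount.

**(b)** Let $Y'$ be obtained from $Y$ by replacing it, independently with probability $\theta$, by a uniformly drawn class. Apply Theorem 2 to $Y'$, with $\kappa=\theta/c$.

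By data processing, each gain for $Y$ is at least the corresponding gain for $Y'$. For a fully developed tree, or for a marginal vector, these nonnegative differences sum to
$$I(Y;X)-I(Y';X)=I(Y;X\mid Y')\le H(Y\mid Y')\le h(\theta)+\theta\ln c.$$
Replacing $Y'$ by $Y$ thus moves each of $\mathrm{Imp}$ and $\phi$ by at most this amount. ∎

### A.6 Proof of Theorem 4

Consider $\mathrm{mux}(m,\ell)$ and a test on $Z_{a,k}$ in a cell $t$. Put $q=P(A=a\mid X\in t)$. The test changes the conditional probability of $Y=1$ by $\pm q/(8\ell)$.

Its gain is $q^2/(64\ell^2)$ for the variance and twice that for the Gini index. For the entropy it is between 2 and $64/7$ times the variance gain, by Pinsker's inequality and the $\chi^2$ bound on $[1/8,3/8]$. In each case the gain lies in $[\beta q^2,5\beta q^2]$, for some $\beta>0$ that depends only on $\ell$ and the impurity.

In a uniform order, the number $n$ of address bits that follow $Z_{a,k}$ is uniform on $\{0,\dots,m\}$. Given $n$, we have $q=2^{-n}$ with probability $2^{n-m}$, and $q=0$ otherwise. Hence
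$$Eq^2=2^{-m}\,\frac{2-2^{-m}}{m+1}.$$
Summing over the $\ell2^m$ data bits gives $\phi(\text{data})\le10\beta\ell/(m+1)$.

A forest with $\mathrm{Imp}=\phi$ is fully developed, so its trees test all $\ell$ bits of the addressed block. Consequently $\sum P(t)q(t)=\ell$, where the sum is over tests on data bits and is averaged over the forest. If $\bar D$ is the mean depth, Cauchy–Schwarz gives
$$\ell^2\le\Big(\sum P(t)\Big)\Big(\sum P(t)q(t)^2\Big)\le\bar D\,\frac{\mathrm{Imp}(\text{data})}{\beta}\le\bar D\,\frac{10\,\ell}{m+1}.$$
For $m=\ell=d/2$ this yields $\bar D\ge d^2/40$.

On fair bits, the mean depth of a tree is the entropy of its leaf in bits. It is therefore at most the base-2 logarithm of the number of leaves. ∎

### A.7 Proof of Theorem 5

Write $Z_a$ for $Z_{a,1}$. As a function of the probability of $Y=1$ on $[1/8,3/8]$, the impurity has derivative in $[\lambda,4\lambda]$. Here $\lambda=1/4$, $1/2$ and $\ln(5/3)$ for the variance, the Gini index and the entropy respectively.

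With $q$ as in A.6, a test on $Z_a$ along the path of $x$ changes the impurity by an amount whose absolute value lies in $[\lambda q/8,\lambda q/2]$. The sign of the change depends only on the value of $Z_a$ in $x$.

Let $F$ be the set of addresses at Hamming distance at least $m/4$ from the address of $x$. In a uniform order, the set $R$ of address bits that follow $Z_a$ has a distribution that does not depend on $a$. Let $A'$ be the address of $x$ with the bits in $R$ drawn afresh. When $Z_a$ is revealed, $q=P(A'=a\mid R)$. All marginal contributions of $Z_a$ have the same sign, so
$$\sum_{a\in F}|\phi_{Z_a}(x)|\ge\frac\lambda8\,P(A'\in F)\ge\frac\lambda{32}.$$
For the last step, $|R|\ge m/2$ with probability at least $1/2$. Given $R$, at least half of the redrawn bits change with probability at least $1/2$.

Now consider a test on $Z_a$, with $a\in F$, at any node containing $x$. Either $q=0$, or all the bits at which $a$ differs from the address of $x$ are still untested. In both cases $q\le2^{-m/4}$. Under the assumption on the path length,
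$$\sum_{a\in F}|\mathrm{Imp}_{Z_a}(x)|\le\frac\lambda2\,2^{-m/4}\,\frac{2^{m/4}}{32}=\frac\lambda{64}.$$
The total error is therefore at least $\lambda/64\ge1/256$. ∎

## B Examples

**Example 1 (Independence is needed in Theorem 2).** Let $Y$ be uniform on $\{-1,1\}$ and let $X_0=Y$. Let $X_1,\dots,X_n\in\{-1,1\}$, with $n\ge2$, be independent given $Y$, with $E[X_j\mid Y]=Y/\sqrt n$. Use the variance. A single test on $X_0$ is a fully developed tree.

In a uniform order, the number $k$ of noisy inputs that precede $X_0$ is uniform on $\{0,\dots,n\}$. Linear regression on their sum shows that they explain a variance of at least $k/(n+k-1)\ge k/(2n)$. The Shapley values of the noisy inputs therefore sum to at least $1/4$.

In any cell $t$, a test on an untested noisy input gains
$$\frac{\mathrm{Cov}_t(Y,X_j)^2}{\mathrm{Var}_t(X_j)}\le\frac{1/n}{1-1/n}=\frac1{n-1}.$$
Every forest with $\mathrm{Imp}=\phi$ thus has mean depth at least $(n-1)/4$.
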